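# When Matched Clusters Should Share a Treatment: Optimal Design-Based Estimation for Stratified Trials with Varying Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In stratified trials with unequal cluster sizes, the usual stratum-averaging estimators cancel stratum effects but can be inconsistent for the sample average treatment effect. The Hájek estimator is consistent but does not cancel them. We show that the conflict is caused by within-pair randomization, and we find the design that should replace it.

Suppose that outcome differences within strata are bounded and stratum effects are unrestricted. Under stratified randomization with treated fractions bounded away from 0 and 1, a uniformly consistent estimator exists if and only if the effective sample size diverges and the size imbalance within *pairs* is negligible. In paired trials the obstruction disappears if both clusters receive the same treatment with probability $(1-r)/2$, where $r$ is the smaller size divided by the larger. This design, with a simple estimator, is exactly minimax among all designs and unbiased estimators. It is asymptotically minimax among all procedures when no pair dominates.

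For many strata of a fixed size, with bounded cluster sizes and outcomes, we also obtain the local minimax risk over designs and estimators, and one unbiased procedure that attains it at every population. Under constant effects, equal variances and linear regressions between nonnegatively correlated pair members, within-pair randomization is optimal exactly when $r$ is at least the matching correlation. For $r<1$, its loss grows without bound as the matching improves.

*Keywords:* efficiency bound, fixed effects, Hájek estimator, matched pairs, minimax design, Neyman allocation

## 1 Introduction

Clustered randomized controlled trials (cRCTs) are often run in matched pairs, with a coin deciding which member is treated. The purpose is to cancel whatever the two clusters have in common, and the practice has strong theoretical support (Imai, King and Nall 2009; Bai 2022). When cluster sizes differ, however, Wang and Hansen (2024) show that the standard estimators performing this cancellation can be inconsistent for the sample average treatment effect (SATE). They recommend the Hájek estimator and develop its variance theory.

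That repair has a cost. With unequal sizes the Hájek estimator retains the stratum effects, so its variance can be large even when the matching is perfect. Can another estimator be consistent and also cancel stratum effects? If not, is the design at fault? We answer both questions, with potential outcomes held fixed.

1. **Pairs are the only obstruction (Theorem 1).** With bounded within-stratum differences and unrestricted stratum effects, we find the minimax risk of stratified randomization up to a constant that depends on the treated fractions. Strata of three or more clusters admit an explicit unbiased estimator that cancels stratum effects. In pairs, the worst-case bias of the Imai–King–Nall (IKN) estimator is a lower bound on the worst-case error of every estimator.

2. **A small change of design removes it (Theorem 2).** In the same setting, the two clusters should share a treatment with a probability determined by their sizes. The resulting procedure is exactly minimax among unbiased procedures, and asymptotically minimax among all procedures when no pair dominates.

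3. **The failure is not confined to worst cases (Theorems 3 and 4).** For many strata of a fixed size with bounded cluster sizes and outcomes, we find the efficiency bound over designs and estimators and attain it adaptively. For pairs with constant effects, equal variances, linear regressions and correlation $\rho\in[0,1)$, within-pair randomization inflates the best attainable variance by exactly
$$1+\frac{(\rho-r)_+^2}{1-\rho^2},$$
where $r\le1$ is the size ratio.

## 2 Background, notation, and framework

### 2.1 Related work

Imai et al. (2009), Mann, Sales and Gagnon-Bartsch (2024) and Wang and Hansen (2024) describe the bias–variance trade-off among particular estimators for paired cRCTs. They give no lower bound over all estimators. Bai (2022) proves that pairing is optimal for the unweighted difference in means. Armstrong (2022) and Bai et al. (2023) bound efficiency over classes of designs for independently sampled units, which share no unobserved stratum effect.

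The closest finite-population results are those of Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026), who optimize design and estimator jointly for equally weighted, bounded outcomes. Hull shows that pairing asymptotically doubles the minimax risk when match quality is unknown, and that good matches reverse the comparison. With unequal sizes we find that the loss is caused by *good* matches, and that it is unbounded. Our proofs adapt the endpoint populations of these two papers and the multilinear interpolation used by Hull.

Berrett (2024) expresses efficiency bounds for incomplete data through additive decompositions, assuming independent sampling, fixed missingness proportions and some complete cases. Theorem 3 uses similar decompositions, but it has no complete cases, treats a fixed population and optimizes the design. Its lower bound combines the van Trees inequality (Gill and Levit 1995) with Zhang's (2005) treatment of sums of random variables as estimands. Its allocation formula extends ideas of Neyman (1934) and Elfving (1952), and its pilot stage follows Hahn, Hirano and Karlan (2011).

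Two other ingredients have precedents. Estimator (1) is a relative of the unbiased ratio estimator of Hartley and Ross (1954) and of leave-out regression adjustment (Abadie et al. 2025). Balaam (1968) added same-treatment sequences to two-period crossover trials to resolve an aliasing similar to the one found here.

### 2.2 Notation and assumptions

There are $B$ given strata. Stratum $b$ contains $k_b\ge2$ clusters with known sizes $w_{bi}>0$ and fixed potential outcomes $y_{bi}(0)$ and $y_{bi}(1)$. There is no interference between clusters. The assignment is $Z_{bi}\in\{0,1\}$, its sign is $S_{bi}=2Z_{bi}-1$, and the observed outcome is $Y_{bi}=y_{bi}(Z_{bi})$. Put
$$\tau_{bi}=y_{bi}(1)-y_{bi}(0),\qquad m_{bi}=\tfrac12\{y_{bi}(1)+y_{bi}(0)\},\qquad t_b=\sum_i w_{bi}\tau_{bi}.$$
With $W=\sum_{b,i}w_{bi}$, the SATE is $\tau=W^{-1}\sum_bt_b$. Kish's effective sample size is $n_e=W^2/\sum_{b,i}w_{bi}^2$. In a pair, cluster 1 is the larger and $r_b=w_{b2}/w_{b1}$. We drop $b$ when discussing one stratum.

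A *design* visits the strata in an order determined by the sizes and a random seed. It draws each stratum's whole assignment vector from a distribution that may depend on the seed, all sizes and the data from earlier strata. This covers every joint distribution of assignments, as well as designs that adapt between strata. A *procedure* is a design together with an estimator. It is *unbiased* if $E\hat\tau=\tau$ for every population under consideration.

## 3 Limits of estimation under stratified randomization

Let $\mathcal C(\delta)$ be the set of populations satisfying the following condition, for a fixed $\delta>0$.

**Condition 1.** For every stratum $b$, all $i\ne j$ and all $z,z'\in\{0,1\}$, we have $|y_{bi}(z)-y_{bj}(z')|\le\delta$.

The condition says that the stratification succeeded. It places no restriction on differences between strata. If $B\ge2$ and some stratum has unequal sizes, shifting that stratum's outcomes changes the Hájek estimate under some assignment. The Hájek estimator therefore has infinite maximum risk over $\mathcal C(\delta)$.

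Suppose a fraction $\pi_b$ of stratum $b$ is treated by complete randomization. Let $\bar w_b$ and $\bar Y_b$ be unweighted stratum means, and define
$$T_b=\sum_i\lambda_{bi}(Z_{bi}-\pi_b)(Y_{bi}-\bar Y_b),\qquad \lambda_{bi}=\frac{\bar w_b+\kappa_b(w_{bi}-\bar w_b)}{\pi_b(1-\pi_b)}.\tag{1}$$
Here $\kappa_b=(k_b-1)/(k_b-2)$ if $k_b\ge3$, and $\kappa_b=0$ if $k_b=2$. The statistic $T_b$ cancels stratum effects. In a pair it equals the IKN contribution.

**Theorem 1.** *Let strata be completely randomized, independently, with $\pi_b\in[c,1-c]$ for some $c>0$. Put $\Delta=W^{-1}\sum_{b:k_b=2}(w_{b1}-w_{b2})$. For any number of strata of any sizes,*
$$\delta^2\max\Big\{\Delta^2,\frac1{4n_e}\Big\}\le\inf_{\hat\tau}\sup_{\mathcal C(\delta)}E(\hat\tau-\tau)^2\le\delta^2\Big\{\Delta^2+\frac{24}{c(1-c)\,n_e}\Big\}.$$
*The estimator $W^{-1}\sum_bT_b$ satisfies the upper bound, and $ET_b=t_b$ for all potential outcomes when $k_b\ge3$. The lower bound $\delta^2\Delta^2$ holds for every design that treats exactly one cluster in each pair. The lower bound $\delta^2/(4n_e)$ holds for every design.*

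Uniform consistency is thus possible exactly when $n_e\to\infty$ and $\Delta\to0$. In a paired trial with $n_e\Delta^2\to\infty$, the IKN estimator is asymptotically minimax, even when it is inconsistent.

**Remark 1.** The lower bound uses pair effects that are large compared with $\delta\sqrt B$. It does not contradict the consistency of the Hájek estimator for bounded outcomes. Sections 4.3 and 4.4 treat that regime.

## 4 Design-based optimality over designs and estimators

### 4.1 A minimax design for pairs

The *size-ratio design* acts independently across pairs. It assigns the larger cluster by a fair coin. It gives the smaller cluster the same treatment with probability $(1-r_b)/2$, and the opposite treatment otherwise. In place of (1), use
$$T_b=2w_{b1}S_{b1}(Y_{b1}-Y_{b2}).\tag{2}$$
For equal sizes, this is ordinary within-pair randomization with the IKN estimator.

**Theorem 2.** *Suppose all strata are pairs. Put $R^*=4\delta^2W^{-2}\sum_bw_{b1}^2$ and $N=\sum_bw_{b1}^2/\max_bw_{b1}^2$.*

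*(a) Under the size-ratio design, for all potential outcomes, $ET_b=t_b$ and*
$$\operatorname{var}(T_b)=4w_{b1}^2(m_{b1}-m_{b2})^2+(w_{b1}^2-w_{b2}^2)\tau_{b2}^2.$$
*The maximum mean squared error of $W^{-1}\sum_bT_b$ over $\mathcal C(\delta)$ is $R^*$.*

*(b) Every unbiased procedure has maximum risk at least $R^*$ over $\mathcal C(\delta)$.*

*(c) Every procedure has maximum risk at least $R^*/4$, and at least $\{1-o(1)\}R^*$ as $N\to\infty$.*

Differences within discordant pairs identify only $\tau_1+\tau_2$. The SATE also involves $(w_1-w_2)(\tau_1-\tau_2)$, and differences within concordant pairs supply this missing contrast.

**Remark 2.** In a trial with strata of mixed sizes, use (2) in pairs and (1) elsewhere, with $\pi_b\in[1/3,2/3]$. The estimator is unbiased, and its maximum risk is within a universal constant of $\delta^2/n_e$. When the design can be chosen, $n_e\to\infty$ is therefore necessary and sufficient for uniform consistency.

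### 4.2 Score-based confidence sets

The score construction of Wang and Hansen (2024) carries over. Let $X_b(\tau_0)$ be $T_b$ computed from the adjusted outcomes $Y_{bi}-\tau_0Z_{bi}$.

**Proposition 1.** *Use the procedure of Remark 2. Assume Condition 1, bounded stratum and cluster sizes, and $\sum_b\operatorname{var}X_b(\tau)\to\infty$. Then*
$$\Big\{\tau_0:\Big|\sum_bX_b(\tau_0)\Big|\le z_{1-\alpha/2}\Big(\sum_bX_b(\tau_0)^2\Big)^{1/2}\Big\}$$
*has asymptotic coverage at least $1-\alpha$. The set does not depend on the stratum effects.*

### 4.3 The efficiency bound

We now ask what is achievable near a given population.

**Condition 2.** Every stratum has $k$ clusters, with $k$ fixed. Sizes lie in a fixed compact subinterval of $(0,\infty)$, and potential outcomes lie in a fixed compact interval.

A stratum is then a point $\xi=(w,y)$ in a box $\Xi\subset\mathbb R^{3k}$, with total effect $t(\xi)$. Let $P_B$ be the empirical distribution of the $B$ strata, and let $d$ be the Wasserstein distance. For $z\in\{0,1\}^k$, write $y_z=(y_1(z_1),\dots,y_k(z_k))$.

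Let $\mathcal D$ be a closed convex set of distributions on $\{0,1\}^k$, at least one of which gives every cluster a positive chance of each arm. A *$\mathcal D$-procedure* always draws assignments from members of $\mathcal D$. A singleton $\mathcal D$ fixes the design, and the full simplex permits every design.

A *rule* for sizes $w$ consists of $p\in\mathcal D$ and continuous functions $f_z(y_z)$, with $f_z\equiv0$ when $p_z=0$, such that
$$\sum_zf_z(y_z)=t(w,y)\quad\text{for all }y.\tag{3}$$
If $Z\sim p$, then $f_Z(Y)/p_Z$ is unbiased for $t$. Its randomization variance is $\nu=\sum_zf_z^2/p_z-t^2$, with $0/0=0$. For a distribution $Q$ of $y$, and a distribution $P$ on $\Xi$ with conditional distributions $P_w$, define
$$v_{\mathcal D}(w,Q)=\inf_{\text{rules}}E_Q\,\nu,\qquad V_{\mathcal D}(P)=E_P\,v_{\mathcal D}(w,P_w).$$
These distributions describe frequencies in a fixed population. Nothing is assumed to be sampled.

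**Theorem 3.** *Assume Condition 2.*

*(a) For every $P$ and every $\varepsilon>0$,*
$$\liminf_{B\to\infty}\ \inf_{\mathcal D\text{-procedures}}\ \sup_{d(P_B,P)\le\varepsilon}\frac{W^2}{B}E(\hat\tau-\tau)^2\ge V_{\mathcal D}(P).$$

*(b) There is an unbiased $\mathcal D$-procedure, not depending on $P$, such that*
$$\limsup_{B\to\infty}\frac{W^2}{B}E(\hat\tau-\tau)^2\le V_{\mathcal D}(P)$$
*for every $P$ and every sequence of populations with $d(P_B,P)\to0$.*

*(c) If $\mathcal D$ consists of all distributions on a set $\mathcal Z\subset\{0,1\}^k$, then*
$$v_{\mathcal D}(w,Q)=\Big\{\inf\sum_{z\in\mathcal Z}\operatorname{sd}_Q(f_z)\Big\}^2-\operatorname{var}_Q(t),\tag{4}$$
*where the infimum is over the decompositions (3) indexed by $\mathcal Z$.*

The theorem allows arbitrary dependence among the sizes, outcomes and effects of a stratum. Formula (4) is Neyman allocation for whole assignment vectors. One splits the stratum's effect into observable pieces, then observes each piece with probability proportional to its standard deviation.

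### 4.4 When within-pair randomization is efficient

Take $k=2$ and fix $w$ and $Q$. Write $v_{\rm pair}$ for the bound under fair within-pair randomization and $v_{\rm all}$ for the bound over all designs. The explicit solution uses the following condition.

**Condition 3.** Under $Q$, the treatment effect is constant. The variables $m_1$ and $m_2$ have common variance $\sigma^2>0$ and correlation $\rho\in[0,1)$, and the regression of each on the other is linear.

**Theorem 4.** *(a) For every $Q$, $v_{\rm pair}=4\operatorname{var}(w_1m_1-w_2m_2)$. Suppose $\sigma_2^2=\{\operatorname{var}y_2(1)+\operatorname{var}y_2(0)\}/2$ is positive, and put $\beta=\operatorname{cov}(m_1,m_2)/\sigma_2^2$. Then*
$$v_{\rm all}\le v_{\rm pair}-4w_1^2\sigma_2^2(\beta-r)_+^2.$$

*(b) Under Condition 3,*
$$v_{\rm pair}=4w_1^2\sigma^2\{1-\rho^2+(r-\rho)^2\},\qquad v_{\rm all}=4w_1^2\sigma^2\{1-\rho^2+(r-\rho)_+^2\}.$$
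*The bound over all designs that treat one cluster per pair is also $v_{\rm pair}$. If $r<\rho$, then $v_{\rm all}$ is attained by assigning the larger cluster by a fair coin and giving the smaller the same treatment with probability $(1-r/\rho)/2$.*

*(c) Under Condition 3, the size-ratio design admits a rule with $E_Q\nu\le\frac{10}{9}v_{\rm all}$.*

Part (a) needs no assumption about treatment effects. Together with Theorem 3, it gives a single procedure whose limiting risk never exceeds the efficiency bound of within-pair randomization. That risk is strictly smaller whenever $\beta>r$ for a positive fraction of pairs.

Part (c) says that, under Condition 3, a design using only the sizes is at least 90% efficient. The accompanying estimator uses $\rho$ and the outcome means, and it remains unbiased if they are misspecified.

**Remark 3.** In a pair, the linearized Hájek estimator has variance $4\{w_1(m_1-\mu)-w_2(m_2-\mu)\}^2$, where $\mu$ is the overall size-weighted mean of the $m_{bi}$. It therefore attains $v_{\rm pair}$ when $E(m_i\mid w)=\mu$. In that case the entire loss is due to the design.

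### 4.5 Complementary case: larger strata

**Proposition 2.** *Let $k\ge3$. Under $Q$, suppose the effect is constant and $m_1,\dots,m_k$ are independent and identically distributed given a latent variable, with mean conditional variance $\sigma_e^2>0$. Then $v_{\rm all}\ge4\sigma_e^2\sum_iw_i^2$. Complete randomization with treated fraction $\pi$ has bound at most*
$$\frac{\sigma_e^2}{\pi(1-\pi)}\Big\{\sum_iw_i^2+\frac1{k-2}\sum_i(w_i-\bar w)^2\Big\}.$$

In this setting, complete randomization with $\pi=1/2$ is within a factor $(k-1)/(k-2)$ of the best design, whatever the sizes and stratum effects. By Theorem 4, no such factor exists for pairs.

## 5 Example: the cluster sizes of a child nutrition study

Wang and Hansen (2024, Table 1) report these site sizes for the ten pairs of the OSNAP trial:

(320, 110), (142, 68), (80, 75), (95, 43), (67, 52), (55, 38), (46, 39), (39, 38), (40, 36), (34, 31).

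Here $\Delta=388/1448\approx0.268$. The size-ratio design would make 1.3 of the ten pairs concordant on average.

Suppose each pair of sizes is replicated 100 times. Under within-pair randomization, every estimator then has worst-case root mean squared error above $0.26\,\delta$ over $\mathcal C(\delta)$. The size-ratio design with (2) achieves about $0.054\,\delta$.

Under Condition 3 with common $\sigma$ and $\rho$, Theorem 4 gives the following ratios of efficiency bounds. The correlations are illustrative and are not estimated from the trial.

| Matching correlation $\rho$ | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| $V_{\rm pair}/V_{\rm all}$ | 1.02 | 1.19 | 1.45 | 2.29 |

## 6 Discussion

The choice between consistency and cancellation of stratum effects is forced only by pairs of unequal size that always receive opposite treatments. In larger strata it suffices to change the estimator. In pairs the randomization has to change.

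The results have several limits. The strata are taken as given, and each is assigned all at once. Theorem 3 requires bounded outcomes and a fixed stratum size, and its adaptive procedure comes with no convergence rate. Under Condition 3 the gains are small unless $\rho$ is well above $r$.

If the two clusters have different standard deviations $\sigma_i$, rescaling shows that Theorem 4(b) applies with $w_i\sigma_i$ in place of $w_i\sigma$, with the clusters ordered accordingly. Greater noise in small clusters can therefore reduce the benefit of concordant pairs.

---

# Supplementary Material: Proofs

## S.1 Theorem 1

*Upper bound.* We have $Y_j=y_j(0)+Z_j\tau_j$, and $\operatorname{cov}(Z_i,Z_j)=-\pi(1-\pi)/(k-1)$ for $i\ne j$. With $\bar\tau$ the unweighted mean effect,
$$E\{(Z_i-\pi)(Y_i-\bar Y)\}=\pi(1-\pi)\Big\{\bar\tau+\frac{k-2}{k-1}(\tau_i-\bar\tau)\Big\}.$$
For $k\ge3$, this gives $ET=k\bar w\bar\tau+\sum_i(w_i-\bar w)(\tau_i-\bar\tau)=t$. For $k=2$, it gives $ET-t=-(w_1-w_2)(\tau_1-\tau_2)/2$. Condition 1 implies $|\tau_1-\tau_2|\le2\delta$, so the estimator has absolute bias at most $\delta\Delta$.

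The potential outcomes of a stratum have range at most $2\delta$, and $T$ is shift invariant. We may therefore assume they lie in $[-\delta,\delta]$. With $g_i=(1-\pi)y_i(1)+\pi y_i(0)$,
$$T=\text{constant}+\sum_i\lambda_ig_i(Z_i-\pi)-\bar Y\sum_i\lambda_i(Z_i-\pi).$$
The largest eigenvalue of $\operatorname{cov}(Z)$ is $\pi(1-\pi)k/(k-1)$. Each of the two random terms thus has second moment at most $\delta^2\|\lambda\|^2\pi(1-\pi)k/(k-1)$. It follows that
$$\operatorname{var}T\le\frac{4k\max(1,\kappa^2)}{k-1}\cdot\frac{\delta^2\|w\|^2}{\pi(1-\pi)}\le\frac{24\,\delta^2\|w\|^2}{c(1-c)}.$$
Summing over the independent strata proves the upper bound.

*Lower bound $\delta^2/(4n_e)$.* Draw all potential outcomes independently and uniformly from $\{-\delta/2,\delta/2\}$. Under any design, each cluster has one unobserved outcome, and these keep their prior distribution given the data. The posterior variance of $\tau$ is therefore $\delta^2/(4n_e)$.

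*Lower bound $\delta^2\Delta^2$.* Set all outcomes to zero in strata that are not pairs. For $s\in\{-1,1\}$ and independent $\alpha_b\sim N(0,A^2)$, put
$$y_{b1}(1)=y_{b2}(0)=\alpha_b+s\delta/2,\qquad y_{b1}(0)=y_{b2}(1)=\alpha_b-s\delta/2.$$
These populations belong to $\mathcal C(\delta)$ and have $\tau=s\delta\Delta$.

In a discordant pair, both observed outcomes equal $\alpha_b+sS_{b1}\delta/2$. By the chain rule, the Kullback–Leibler divergence between the laws of the data for $s=1$ and $s=-1$ is at most $B\delta^2/(2A^2)$. Pinsker's inequality bounds their total variation distance by $\delta\sqrt B/(2A)$.

Since $(x-u)^2+(x+u)^2\ge2u^2$, the average of the two risks is at least $\delta^2\Delta^2\{1-\delta\sqrt B/(2A)\}$. Let $A\to\infty$. ∎

## S.2 An information inequality

The following is a form of the van Trees inequality.

**Lemma 1.** *Let $\theta$ be independent of the sizes and the seed, with density $\varphi(\theta)\propto(a^2-\theta^2)^2$ on $[-a,a]$. Given $\theta$ and the sizes, let the strata be independent. Suppose that under assignment $z$ the observed outcomes of stratum $b$ have a mass function $q_{b,\theta}(\cdot\mid z)$ that is smooth in $\theta$, with finite support not depending on $\theta$. Put*
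$$\dot\ell_b=\partial_\theta\log q_{b,\theta}(Y_b\mid Z_b),\qquad J=10/a^2+\sum_bE\dot\ell_b^{\,2}.$$
*Let $M=M(\theta,\text{data})$ be bounded, with a bounded continuous $\theta$-derivative. For every design and statistic $U$,*
$$E(U-M)^2\ge(E\,\partial_\theta M)^2/J\ge2E\,\partial_\theta M-J.$$

*Proof.* We may assume $EU^2<\infty$. The assignment probabilities do not involve $\theta$, so the posterior density is proportional to $\varphi\prod_bq_{b,\theta}$. Its logarithmic derivative is $\Lambda=\varphi'/\varphi+\sum_b\dot\ell_b$. Since $\varphi(\pm a)=0$, integration by parts gives $E\{(U-M)\Lambda\}=E\,\partial_\theta M$.

Given $\theta$, the sizes and the seed, the $\dot\ell_b$ are martingale differences in the order of visiting. Also $E(\varphi'/\varphi)^2=10/a^2$, so $E\Lambda^2=J$. The Cauchy–Schwarz inequality gives the first bound, and $x^2/J\ge2x-J$ gives the second. ∎

## S.3 Theorem 2

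Since $Y_i=m_i+S_i\tau_i/2$,
$$T-t=2w_1S_1(m_1-m_2)-w_1(S_1S_2+r)\tau_2.$$
The signs $S_1$ and $S_1S_2$ are independent, with means $0$ and $-r$. This proves unbiasedness and the variance formula. On $\mathcal C(\delta)$ we have $|T|\le2w_1\delta$, so the risk is at most $R^*$. Equality in (a) follows from (b).

*A family of priors.* Put $w_*=\max_bw_{b1}$ and $x_b=w_{b1}/w_*$, so that $\sum_bx_b^2=N$. Set both potential outcomes of every smaller cluster to zero. Given $\theta\in(-1,1)$, generate the larger clusters independently:

- with probability $x_b|\theta|$, put $y_{b1}(1)=-y_{b1}(0)=\delta\operatorname{sign}\theta$;
- otherwise, put $y_{b1}(1)=y_{b1}(0)=\pm\delta$, with a fair sign.

All these populations lie in $\mathcal C(\delta)$. The rescaled estimand $L=W\tau/(2\delta w_*)$ satisfies $E_\theta L=N\theta$ and $\operatorname{var}_\theta L\le N|\theta|$. Put $U=W\hat\tau/(2\delta w_*)$, so that a risk of $R^*$ corresponds to $E(U-L)^2=N$.

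Given the past and the assignment of pair $b$, the sign $\zeta_b=S_{b1}Y_{b1}/\delta$ has mean $x_b\theta$. Under every design, the likelihood ratio against $\theta=0$ is therefore $\prod_b(1+x_b\theta\zeta_b)$.

*Part (b).* Assume the maximum risk is finite. Unbiasedness gives $E_\theta U=N\theta$, and differentiating at zero gives $E_0(U\sum_bx_b\zeta_b)=N$. Since $E_0(\sum_bx_b\zeta_b)^2=N$, we obtain $E_0U^2\ge N$. At $\theta=0$ we have $L=0$, which proves (b).

*Part (c).* Apply Lemma 1 with $M=N\theta$ and $a<1$, and then the triangle inequality:
$$\Big\{\frac{E(U-L)^2}{N}\Big\}^{1/2}\ge\Big(\frac1{1-a^2}+\frac{10}{a^2N}\Big)^{-1/2}-\sqrt a.$$
With $a=N^{-1/4}$, the right side tends to one.

For the bound $R^*/4$, keep the smaller clusters at zero and draw all $y_{b1}(z)$ independently and uniformly from $\{-\delta,\delta\}$. The posterior variance of $\tau$ is then $R^*/4$. ∎

## S.4 Proposition 1

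Write $X_b=X_b(\tau)$. Unbiasedness, applied to the adjusted outcomes, gives $EX_b=t_b-\tau\sum_iw_{bi}$. Hence $\sum_bEX_b=0$.

The $X_b$ are independent and depend on the outcomes only through within-stratum differences. They are uniformly bounded, because $|\tau|\le2\delta$. Lindeberg's theorem gives $\sum_bX_b/(\sum_b\operatorname{var}X_b)^{1/2}\to N(0,1)$ in distribution.

Moreover $\operatorname{var}(\sum_bX_b^2)=O(\sum_bEX_b^2)$, so $\sum_bX_b^2/\sum_bEX_b^2\to1$ in probability. The result follows from $EX_b^2\ge\operatorname{var}X_b$. ∎

## S.5 Theorem 3

We omit the subscript $\mathcal D$.

### S.5.1 The lower bound

*Step 1: reduction to a grid.* Fix a small $\eta>0$ and a finite product grid containing the corners of $\Xi$. Round each coordinate of $\xi$ to one of its two neighboring grid values, independently and without bias, and call the result $\tilde\xi$. Since $t$ is multilinear, $E\{t(\tilde\xi)\mid\xi\}=t(\xi)$.

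Let $\tilde P$ mix the law of $\tilde\xi$ under $P$, with weight $1-\eta$, and the uniform law on the grid, with weight $\eta$. For small $\eta$ and a fine enough grid, $d(\tilde P,P)\le\varepsilon/2$ and $\operatorname{var}\{t(\tilde\xi)\mid\xi\}\le\eta$ for all $\xi$.

A *grid rule* is required to satisfy (3) only on the grid. For each grid value of $w$, let $\tilde v(w)$ be the infimum of $E_{\tilde P}(\nu\mid w)$ over grid rules. Given one grid rule for each such $w$, define
$$\bar p(w)=E\{p(\tilde w)\mid w\},\qquad \bar f_z(w,y_z)=E\{f_z(\tilde w,\tilde y_z)\mid\xi\}.$$
This is a rule for every $w$. Since $(f,p)\mapsto f^2/p$ is convex, its variance is at most $E\{\nu(\tilde\xi)\mid\xi\}+\eta$. Because $\nu\ge0$, we conclude that
$$V(P)\le(1-\eta)^{-1}E_{\tilde P}\,\tilde v(w)+\eta.\tag{S1}$$

*Step 2: a direction that is hard for every design.* Fix a grid value of $w$, and work in the finite-dimensional space of mean-zero functions in $L^2(\tilde P_w)$. Let $t_0=t-Et$, let $\Pi_z$ be conditional expectation given $y_z$, and put
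$$A_p=\sum_zp_z\Pi_z,\qquad \Phi(p,\gamma)=2\langle t_0,\gamma\rangle-\langle\gamma,A_p\gamma\rangle-\|t_0\|^2.$$
The operator $A_p$ is self-adjoint and positive semidefinite. If $t_0$ is outside its range, then $\sup_\gamma\Phi(p,\gamma)=\infty$.

Otherwise choose $\gamma$ with $A_p\gamma=t_0$, and put $f_z=p_z(\Pi_z\gamma+Et)$. Since $\tilde P_w$ has full support, this is a grid rule. Its mean variance is $\langle\gamma,A_p\gamma\rangle-\|t_0\|^2=\Phi(p,\gamma)$. In either case, $\sup_\gamma\Phi(p,\gamma)\ge\tilde v(w)$.

The function $\Phi$ is continuous, concave in $\gamma$, and affine in $p$ on the compact convex set $\mathcal D$. Sion's (1958) minimax theorem gives $\sup_\gamma\min_p\Phi=\min_p\sup_\gamma\Phi$. We can therefore fix $\gamma$, depending on $w$, such that
$$\Phi(p,\gamma)\ge\tilde v(w)-\eta\quad\text{for every }p\in\mathcal D.\tag{S2}$$

*Step 3: the Bayes risk.* Put $g=\gamma-t_0$ and $d\tilde P_\theta=(1+\theta g)\,d\tilde P$. This perturbation leaves the law of $w$ unchanged. With all expectations conditional on $w$, define
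$$\Gamma_\theta(w,z)=E_\theta\big[\operatorname{var}_\theta(t\mid y_z)+2\,\partial_\theta E_\theta(t\mid y_z)-\{\partial_\theta\log q_\theta(y_z)\}^2\big],$$
where $q_\theta$ is the mass function of $y_z$. At $\theta=0$, the two derivatives are $\operatorname{cov}(t,g\mid y_z)$ and $\Pi_zg$. Hence
$$\begin{aligned}\Gamma_0(w,z)&=\|t_0-\Pi_zt_0\|^2+2\langle t_0-\Pi_zt_0,g\rangle-\|\Pi_zg\|^2\\&=2\langle t_0,\gamma\rangle-\|\Pi_z\gamma\|^2-\|t_0\|^2.\end{aligned}$$
Thus $\sum_zp_z\Gamma_0(w,z)=\Phi(p,\gamma)$. Choose $a>0$ so small that, for $|\theta|\le a$, the law $\tilde P_\theta$ has full support, $\Gamma_\theta\ge\Gamma_0-\eta$, and $d(\tilde P_\theta,P)\le3\varepsilon/4$.

Draw $\theta$ as in Lemma 1, and then draw the strata independently from $\tilde P_\theta$. Put $U=W\hat\tau$ and $M=\sum_bE_\theta(t_b\mid w_b,Z_b,Y_b)$. The design uses only observed quantities, so the strata remain independent given $\theta$ and the data. Therefore
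$$E\Big(U-\sum_bt_b\Big)^2=E(U-M)^2+\sum_bE\operatorname{var}_\theta(t_b\mid w_b,Z_b,Y_b).$$
By Lemma 1 and (S2), this is at least
$$\sum_bE\,\Gamma_\theta(w_b,Z_b)-\frac{10}{a^2}\ge B\{E_{\tilde P}\,\tilde v(w)-2\eta\}-\frac{10}{a^2}.$$

We may truncate $U$ to the range of $\sum_bt_b$, which makes the loss $O(B^2)$. By Hoeffding's inequality on the finite grid, the event $d(P_B,P)>\varepsilon$ has exponentially small probability. It therefore contributes $o(1)$ to the Bayes risk. Divide by $B$, use (S1), and let $B\to\infty$ and then $\eta\to0$. ∎

### S.5.2 Attainment

*Step 1: continuous approximations.* Choose $p^\circ\in\mathcal D$ with maximal support. Its treatment probabilities $\pi_i$ lie in $(0,1)$. The Horvitz–Thompson functions
$$H_z(w,y_z)=p_z^\circ\sum_iw_iy_i(z_i)\Big\{\frac{z_i}{\pi_i}-\frac{1-z_i}{1-\pi_i}\Big\}$$
are linear in $w$ and sum to $t$.

Call a rule *global* if $p$ is constant in $w$, the $f_z$ are continuous in $(w,y_z)$, and (3) holds on all of $\Xi$. A rule $(p,f)$ for sizes $w^\circ$ yields a global rule with probabilities $(1-\eta)p+\eta p^\circ$ and functions $f_z+H_z(w-w^\circ,\cdot)$. At $w^\circ$, its second moment exceeds the original by a factor of at most $(1-\eta)^{-1}$.

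The variance functions of global rules form a subset of the separable space $C(\Xi)$. Take a dense sequence $\nu_1,\nu_2,\dots$ in that subset. Then $v(w,P_w)=\inf_jE_P(\nu_j\mid w)$, which also shows that $V(P)$ is well defined. By dominated convergence,
$$E_P\min_{j\le J}E_P(\nu_j\mid w)\downarrow V(P)\quad\text{as }J\to\infty.$$

For fixed $J$, approximate the indicators of the minimizing index in $L^1(P)$ by a continuous partition of unity $\psi_1(w),\dots,\psi_J(w)$. A *strategy* uses global rule $j$ with probability $\psi_j(w)$. It is unbiased, and its variance is
$$\sum_j\psi_j\nu_j=\sum_zh_z(w,y_z)-t^2,$$
where the $h_z$ are continuous, nonnegative and zero when $p_z^\circ=0$.

We have shown that the infimum of the mean variance over strategies is $V(P)$. By separability again, there is one sequence of strategies, with variance functions $\nu^{(l)}$, such that $\inf_lE_P\nu^{(l)}=V(P)$ for every $P$.

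*Step 2: selection by a pilot.* Choose $n=\lceil\sqrt B\rceil$ strata by simple random sampling. Assign them independently by $p^\circ$, and estimate their totals $t_b$ by the Horvitz–Thompson rule.

The pilot average of $h_Z^{(l)}/p_Z^\circ$ is unbiased for $E_{P_B}(\nu^{(l)}+t^2)$. Its standard deviation is at most $K_l/\sqrt n$, where $K_l$ bounds the summands. Let $L_B\to\infty$ so slowly that $\sum_{l\le L_B}K_l/\sqrt n\to0$. Among the first $L_B$ strategies, apply the one with the smallest pilot average, independently, to all remaining strata. Sum the stratum estimates and divide by $W$.

The pilot estimates are unbiased, and the remaining estimates are unbiased given the pilot data. The two errors are thus uncorrelated. Since variance functions are nonnegative,
$$\frac{W^2}{B}E(\hat\tau-\tau)^2\le\min_{l\le L_B}E_{P_B}\nu^{(l)}+\frac2{\sqrt n}\sum_{l\le L_B}K_l+O(n/B).$$
Each $\nu^{(l)}$ is continuous, so the upper limit is at most $\inf_lE_P\nu^{(l)}=V(P)$. ∎

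### S.5.3 The allocation formula

For any rule, the Cauchy–Schwarz inequality gives
$$\sum_z\frac{Ef_z^2}{p_z}=\sum_z\frac{\operatorname{var}f_z}{p_z}+\sum_z\frac{(Ef_z)^2}{p_z}\ge\Big(\sum_z\operatorname{sd}f_z\Big)^2+(Et)^2.$$
Conversely, given a decomposition, take $p_z\propto\operatorname{sd}f_z+\eta$ on $\mathcal Z$. Add constants summing to zero to the $f_z$, so that $Ef_z=p_zEt$. Equality is approached as $\eta\to0$. Subtracting $Et^2$ proves (4). ∎

## S.6 Theorem 4

### S.6.1 A lower bound for decompositions

**Lemma 2.** *Let $e_1,\dots,e_k$ be square integrable, and let each $e_i$ have mean zero given the potential outcomes of the other clusters. Every decomposition (3) satisfies*
$$\Big(\sum_z\operatorname{sd}f_z\Big)\max_{s\in\{-1,1\}^k}\operatorname{sd}\Big(\sum_is_ie_i\Big)\ge2\sum_iw_iE(e_im_i).$$

*Proof.* Put
$$F_i=\sum_{z:z_i=1}f_z-w_iy_i(1),\qquad G_i=\sum_{z:z_i=0}f_z+w_iy_i(0).$$
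The function $F_i$ is free of $y_i(0)$, the function $G_i$ is free of $y_i(1)$, and by (3) their sum is free of both. Each therefore depends only on the other clusters and is uncorrelated with $e_i$. It follows that $\sum_z(2z_i-1)E(e_if_z)=2w_iE(e_im_i)$. Sum over $i$, and apply the Cauchy–Schwarz inequality for each $z$. ∎

### S.6.2 The proof of Theorem 4

*Part (a).* The two discordant assignments reveal disjoint sets of potential outcomes. For designs supported on them, (3) forces
$$f_{10}=w_1y_1(1)-w_2y_2(0)+C,\qquad f_{01}=w_2y_2(1)-w_1y_1(0)-C\tag{S3}$$
for some constant $C$. With fair probabilities, $\nu=(f_{10}-f_{01})^2=4(w_1m_1-w_2m_2+C)^2$. Minimizing its mean over $C$ gives $v_{\rm pair}$.

For $x\ge r$, let $S_1$ be a fair sign, and let $S_1S_2$ be an independent sign with mean $-r/x$. Consider
$$T=2w_1S_1(Y_1-xY_2-C)+C'(S_1S_2+r/x).$$
Its error is
$$T-t=2w_1S_1(m_1-xm_2-C)-(S_1S_2+r/x)(w_1x\tau_2-C'),$$
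so it is unbiased. With the best constants $C$ and $C'$, its mean variance is
$$4w_1^2\operatorname{var}(m_1-xm_2)+w_1^2(x^2-r^2)\operatorname{var}\tau_2.$$
This quadratic in $x$ equals $v_{\rm pair}$ at $x=r$, has leading coefficient $4w_1^2\sigma_2^2$, and is minimized at $\beta$. Take $x=\max(r,\beta)$.

*Part (b).* Here $\beta=\rho$ and $\operatorname{var}t=0$. Part (a) gives the formula for $v_{\rm pair}$, the upper bound on $v_{\rm all}$ and the stated design. Both functions in (S3) have the same standard deviation as $D=w_1m_1-w_2m_2$. By (4), the bound over designs treating one cluster per pair is $4\operatorname{var}D=v_{\rm pair}$.

It remains to bound $v_{\rm all}$ from below. Let $u_i=m_i-Em_i$, and put
$$e_1=\lambda_1(u_1-\rho u_2),\qquad e_2=\lambda_2(u_2-\rho u_1).$$
By Condition 3, these satisfy the hypothesis of Lemma 2.

If $r\le\rho$, take $(\lambda_1,\lambda_2)=(1,0)$. Lemma 2 and (4) give $v_{\rm all}\ge4w_1^2\sigma^2(1-\rho^2)$.

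If $r>\rho$, take
$$\lambda_1=\frac{w_1-\rho w_2}{1-\rho^2},\qquad\lambda_2=\frac{w_2-\rho w_1}{1-\rho^2}.$$
Both are positive, $e_1-e_2=D-ED$, and $\operatorname{cov}(e_1,e_2)=-\rho(1-\rho^2)\sigma^2\lambda_1\lambda_2\le0$. The maximum in Lemma 2 is therefore $\operatorname{sd}D$. Its right side is $2E\{(e_1-e_2)D\}=2\operatorname{var}D$. Hence $v_{\rm all}\ge4\operatorname{var}D$, as required.

*Part (c).* Now choose $\lambda_1,\lambda_2$ to solve $\lambda_1+r\rho\lambda_2=w_1$ and $r\rho\lambda_1+\lambda_2=w_2$. Under the size-ratio design,
$$T=2\lambda_1S_1(Y_1-\rho Y_2)+2\lambda_2S_2(Y_2-\rho Y_1)$$
is unbiased. Let $\chi(z)=E_Q(T\mid Z=z)$, and subtract the mean-zero term $\chi(Z)-E\chi(Z)$. Under $Q$, the error of the resulting rule is $2\lambda_1S_1(u_1-\rho u_2)+2\lambda_2S_2(u_2-\rho u_1)$. Its mean square is
$$4\sigma^2(1-\rho^2)(\lambda_1^2+\lambda_2^2+2r\rho\lambda_1\lambda_2)=4w_1^2\sigma^2(1-\rho^2)(1+A),$$
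while $v_{\rm all}=4w_1^2\sigma^2(1-\rho^2)(1+A')$, where
$$A=\frac{r^2(1-\rho)^2}{1-r^2\rho^2},\qquad A'=\frac{(r-\rho)_+^2}{1-\rho^2}.$$
Since $r\le1$ and $r\le\rho+(r-\rho)_+$,
$$\sqrt A\le h+(1-\rho)\sqrt{A'},\qquad h=\rho\sqrt{\frac{1-\rho}{1+\rho}}.$$
The identity $(2-\rho)(1+\rho)-9\rho(1-\rho)=2(1-2\rho)^2$ shows that $h^2\le\rho(2-\rho)/9$. Because $\rho(2-\rho)+(1-\rho)^2=1$, the Cauchy–Schwarz inequality gives $A\le1/9+A'$. Therefore $1+A\le\frac{10}9(1+A')$. ∎

## S.7 Proposition 2

Let $\epsilon_i$ be $m_i$ minus its mean given the latent variable. Apply Lemma 2 with $e_i=w_i\epsilon_i$. Every signed sum has standard deviation $\sigma_e\|w\|$, and the right side equals $2\sigma_e^2\|w\|^2$. By (4), $v_{\rm all}\ge4\sigma_e^2\|w\|^2$.

For the upper bound, let $\tau^\circ$ be the constant effect under $Q$. Apply (1) to $Y-\tau^\circ Z$ and add $\tau^\circ\sum_iw_i$. This is unbiased for all potential outcomes. Under $Q$, its error is $\sum_i\lambda_i(Z_i-\pi)(\epsilon_i-\bar\epsilon)$, with mean square
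$$\sigma_e^2\sum_{i,j}\lambda_i\lambda_j\big(\mathbf 1\{i=j\}-1/k\big)\operatorname{cov}(Z_i,Z_j)=\sigma_e^2\sum_j\lambda_jw_j.$$
The equality uses the unbiasedness of (1), which states that $\sum_i\lambda_i(\mathbf 1\{i=j\}-1/k)\operatorname{cov}(Z_i,Z_j)=w_j$. Substituting the value of $\lambda_j$ gives the result. ∎
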